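# Adversarially Robust Stability Certificates Generalize without Capacity Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for learned stability certificates grow with the size of the certificate class, and they treat robustness as an extra cost. We ask whether an adversary that enters the dynamics can take the place of a restriction on the class. For analytic systems admitting a certificate, it can exactly when the drift and the disturbance fields generate a Lie algebra of full rank somewhere. We also determine the minimax rate: on regular regions, the error after $n$ samples is the time a tube of perturbed trajectories needs to fill volume $1/n$. For norm-bounded and Lipschitz adversaries of budget $\varepsilon$ in dimension $p$, every continuously differentiable certificate that fits the data has error $O((n\varepsilon^{p-1})^{-1/p})$, and this is optimal. For linear systems with structured disturbances, the optimal exponent is an explicit function of the controllability indices. The results rest on an entropy bound for the family of all robustly invariant sets of a control system.

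## 1 Introduction

A Lyapunov function learned from trajectories is useful only if it remains valid on trajectories that were not sampled. Boffi et al. (2020) proved such a guarantee, with failure probability $\tilde O(k/n)$ for a class with $k$ effective parameters. Zhang et al. (2022) considered adversaries that perturb the dynamics and showed that this rate survives. Both bounds become vacuous when $k$ is comparable to $n$. In the nominal problem, some restriction on the class is unavoidable, since a function can behave well along $n$ curves and fail nearly everywhere else.

We ask whether the restriction is still needed when an adversary is present. An adversary that acts through the dynamics has a property that perturbations of a finished data point generally lack: its attacks can be concatenated. If a new initial condition lies in the tube of a training point, then its whole tube does too, and every certificate that fits the training point fits the new one. The set of certified initial conditions is therefore robustly invariant, however irregular the certificate may be.

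We show that there are few robustly invariant sets, and that the Lie brackets of the system determine how few. This gives generalization bounds that hold simultaneously for all $C^1$ certificates, with no margin and no incremental stability. We prove matching lower bounds, including the dependence on the budget. In particular, a budget much larger than $n^{-1/(p-1)}$ turns an impossible learning problem into a possible one. We know of no earlier a priori bound for learned stability certificates that is independent of both the class and the algorithm. Proofs are in Appendix A.

### 1.1 Related Work

**Learning certificates.** The bounds of Boffi et al. (2020) and Zhang et al. (2022) depend on the complexity of the class. So do the sharp rates of Koochakzadeh and Makin (2026) for learning a certificate together with a controller. Rickard et al. (2025) replace class complexity by the size of a compression set, which depends on the algorithm and is computed after training. Alavi et al. (2026) exploit order structure, assuming monotone dynamics and using monotone certificates. The order used here is reachability, which every perturbed system has. Liu et al. (2026) study the sample complexity of estimating reachable sets in Hausdorff distance.

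**Statistical learning theory.** Montasser et al. (2019) observed that a sufficiently powerful adversary can make a class of infinite VC dimension robustly learnable. Our adversaries can be arbitrarily weak. The rate $n^{-1/p}$ is classical for monotone sets and sets with Lipschitz boundary (Dudley, 1982; Korostelev et al., 1995; Han, 2021). For a fixed budget and a disturbance acting in every direction, our exponent agrees with that one. The passage from entropy to error, and the hypercube form of the lower bound, are standard. The new steps are the reduction to invariant sets and the bound on their entropy, which is uniform in the budget and covers disturbances acting in few directions.

**Geometric control.** We use the accessibility theorem of Krener (1974) and the scaling maps of Nagel et al. (1985), in the uniform version of Street (2011). The closest geometric work we know is by Bellettini and Le Donne (2021), who study sets in Carnot groups that are invariant under a semigroup. Tsiamis and Pappas (2021) showed that the controllability index governs the difficulty of a different problem, linear system identification.

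## 2 Problem Framework

### 2.1 Adversarially Robust Stability Certificates

Let $p\ge2$, and let $f$ and the columns $g_1,\dots,g_m$ of $G$ be smooth vector fields on $\mathbb R^p$. Consider

$$\dot x=f(x)+\varepsilon G(x)w_t,\qquad \|w_t\|\le1,\tag{1}$$

with $w$ measurable. The *norm-bounded* adversary of Zhang et al. (2022) is $G=I$. Their *Lipschitz* adversary adds a vector of norm at most $\varepsilon\|x\|$, which we allow to vary with time. It corresponds to the $p^2$ columns $x_je_i$. Other choices of $G$ describe structured disturbances, such as forces in a mechanical system.

Let $R_t(\xi)$ be the set of states reachable from $\xi$ within time $t$, and call $R(\xi)=\bigcup_{t\ge0}R_t(\xi)$ the *tube* of $\xi$. We write $\varphi_t$ for the nominal flow. A *certificate* is any $C^1$ function $V\ge0$ with $V(0)=0$. For $\eta>0$ and $\nu\ge0$, its adversarial violation is

$$\tilde h(\xi,V)=\sup_{x\in R(\xi)}q_V(x),\qquad q_V=\langle\nabla V,f\rangle+\varepsilon\|G^\top\nabla V\|+\eta V-\nu .$$

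This is the loss of Zhang et al., with the maximum over the current disturbance carried out. Initial conditions $\xi_1,\dots,\xi_n$ are drawn independently from a distribution $\mathcal D$ on a compact set $\mathcal X$. Given $\tau\ge0$, a certificate is *feasible* if $\tilde h(\xi_i,V)\le-\tau$ for all $i$. Its error is

$$\operatorname{err}(V)=\mathbb P_{\xi\sim\mathcal D}\big[\tilde h(\xi,V)>0\big],$$

and $\widehat{\operatorname{err}}_n(V)$ is the corresponding empirical frequency.

### 2.2 Class-Free Learning

We seek upper bounds that hold for every feasible certificate. To judge their sharpness, define

$$\mathfrak M_n=\sup_{\mathcal V}\ \inf_{\hat V}\ \sup_{\mathcal D}\ \mathbb E\operatorname{err}(\hat V).$$

Here $\mathcal V$ is any class of certificates, and $\hat V$ is any learner with values in $\mathcal V$. The learner may be randomized and may know the dynamics. The distribution $\mathcal D$ has density at most $M$, and some $V\in\mathcal V$ satisfies $\tilde h(\xi,V)\le-\tau$ almost surely. The problem is to determine when $\mathfrak M_n\to0$, and how fast.

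The budget ranges over a set $\mathcal E\subseteq[0,1]$. Constants $c,C,r_0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the system and on fixed problem parameters such as $\mathcal X$ and $M$. They never depend on $n$, on $\varepsilon\in\mathcal E$, on $\mathcal D$, or on the class. Lebesgue measure is written $|\cdot|$. Outer expectations are used where needed.

## 3 Sample Complexity of Class-Free Learning

Put $X_0=f$ and $X_j=\varepsilon g_j$. For a word $I=(i_1,\dots,i_k)$ of length $|I|=k$, let $X_I=[X_{i_1},[\dots,X_{i_k}]]$. We begin with two assumptions, neither of which concerns the certificates.

**Assumption 1** (Bounded density). *The distribution $\mathcal D$ has a density bounded by $M$.*

**Assumption 2** (Finite type). *For some $s$, each $X_I$ with $|I|=s+1$ equals $\sum_{|J|\le s}c_I^JX_J$ on a fixed neighborhood of $\mathcal X$. The coefficients are bounded in every $C^k$ norm, uniformly over $\varepsilon\in\mathcal E$.*

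**Lemma 1** (Examples of finite type). *Assumption 2 holds with $\mathcal E=[0,1]$ if $f$ and $G$ are real analytic. It holds with $s=1$ for the norm-bounded adversary, and for the Lipschitz adversary when $f(0)=0$.*

The rates are governed by

$$\Lambda(x,r)=\max_{|I_1|,\dots,|I_p|\le s}\ r^{|I_1|+\dots+|I_p|}\,\big|\det(X_{I_1},\dots,X_{I_p})(x)\big|.$$

Where it is positive, $\Lambda(x,r)$ is comparable to the volume $|R_r(x)|$ of the tube up to a small time $r$ (Appendix A.2).

Call a set $S$ *invariant* if $R(\xi)\subseteq S$ for every $\xi\in S$.

**Lemma 2** (Certified sets are invariant). *For every certificate $V$ and every $t\in\mathbb R$, the set $\{\xi\in\mathbb R^p:\tilde h(\xi,V)\le t\}$ is closed and invariant.*

### 3.1 A Bound for All Feasible Certificates

A pair $(S^-,S^+)$ *encloses* $S$ on $K$ if $S^-\subseteq S\cap K\subseteq S^+$. Its *gap* is $|S^+\setminus S^-|$. These pairs are the brackets of empirical process theory, but we reserve that word for Lie brackets.

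**Lemma 3** (There are few invariant sets). *Let Assumption 2 hold, and suppose $v(r):=\inf_{x\in\mathcal X}\Lambda(x,r)>0$. For $r\le r_0$, there is a family of at most $\exp(Cr/v(r))$ pairs, each with gap at most $Cr$, such that every closed invariant set is enclosed on $\mathcal X$ by one of them.*

The idea is that trajectories can enter an invariant set but cannot leave it. Each boundary point forces a volume of order $\Lambda(x,r)$ to enter within time $r$, while the total volume that can enter is $O(r)$.

**Theorem 1** (Class-free generalization). *Let Assumptions 1 and 2 hold, let $r\le r_0$, and suppose $v(r)>0$. With probability at least $1-\delta$, every feasible certificate satisfies*

$$\operatorname{err}(V)\le Cr\Big(1+\frac1{n\,v(r)}\Big)+\frac{\log(1/\delta)}n .$$

Thus $1/v(r)$ samples give error $O(r)$.

### 3.2 A Matching Lower Bound

For lower bounds, we assume that the certification problem has a solution.

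**Assumption 3** (A valid certificate exists). *Trajectories of (1) from $\mathcal X$ stay in a compact set. Some certificate $V_0$ satisfies $\tilde h(\xi,V_0)\le-\tau$ for all $\xi\in\mathcal X$ and $\varepsilon\in\mathcal E$. The set $\Omega=\{x\in\operatorname{int}\mathcal X:\eta V_0(x)>\nu\}$ is nonempty.*

A *cross-section* is the zero set $\Sigma$, near a point $x_0\in\Omega$, of a $C^1$ function $\sigma$ with $\sigma(x_0)=0$ and

$$\langle\nabla\sigma,f\rangle>(\sup\mathcal E)\,\|G^\top\nabla\sigma\|\quad\text{at }x_0 .$$

The choice $\sigma=V_0(x_0)-V_0$ gives a cross-section through any point of $\Omega$.

**Theorem 2** (Lower bound for every learner). *Let Assumptions 2 and 3 hold, and let $M$ be sufficiently large. Suppose $0<\Lambda(x,r)\le\bar v(r)$ on a cross-section. If $r\le r_0$ and $n\bar v(r)\le1$, then $\mathfrak M_n\ge cr$.*

The class used in the proof is finite, bounded in $C^1(\mathcal X)$, and as uniformly close to $V_0$ as desired.

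Call $\mathcal X$ *regular* if, for $\varepsilon>0$, each determinant in the definition of $\Lambda$ vanishes either everywhere or nowhere on $\mathcal X$, and at least one is of the second kind. For an analytic system whose brackets span somewhere, small balls around almost every point are regular. To each nonvanishing determinant attach the pair $(a,b)$, where $a$ is the total length of its words and $b$ counts their nonzero letters. Let $\mathcal P$ be the set of these pairs. Then $\Lambda\asymp\max_{\mathcal P}r^a\varepsilon^b$ on $\mathcal X$, and Theorems 1 and 2 give the following.

**Corollary 1** (The minimax rate). *Under Assumptions 2 and 3, for regular $\mathcal X$, $\varepsilon>0$, and sufficiently large $M$,*

$$\mathfrak M_n\asymp\min\Big\{1,\ \min_{(a,b)\in\mathcal P}(n\varepsilon^b)^{-1/a}\Big\}.$$

For a fixed budget, the rate is $n^{-1/Q}$ with $Q=\min_{\mathcal P}a$. By Mitchell (1985), $Q$ is the Hausdorff dimension of $\operatorname{int}\mathcal X$ in the sub-Riemannian metric generated by $f,g_1,\dots,g_m$.

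Whether learning is possible at all can be decided without regularity.

**Theorem 3** (A dichotomy). *Let $f$ and $G$ be real analytic, fix $\varepsilon\in[0,1]$, and let $\mathcal D$ have any density.*

- *If the brackets $X_I$ span $\mathbb R^p$ at some point, then $\sup_V|\operatorname{err}(V)-\widehat{\operatorname{err}}_n(V)|\to0$ almost surely, where the supremum is over all certificates.*
- *If they span nowhere and Assumption 3 holds, then $\sup_{V\text{ feasible}}\operatorname{err}(V)\ge\mathcal D(\Omega)$ for every finite sample.*

The nominal problem, $\varepsilon=0$, falls in the second case.

Some condition on $\mathcal D$ is necessary. If $\mathcal D$ is atomless and carried by a level set of $V_0$ in $\Omega$, the proof of the second part gives feasible certificates with error arbitrarily close to one, for any adversary. For this reason, a Rademacher complexity that is maximized over samples, as in Zhang et al. (2022), cannot detect the effect studied here.

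### 3.3 Explicit Rates around an Equilibrium

In applications, $\mathcal X$ contains the equilibrium and is not regular. The rate can still be found exactly.

**Theorem 4** (Explicit rates). *Let Assumption 1 hold. Suppose $f(0)=0$, the matrix $Df(0)+\frac\eta2I$ is Hurwitz, and $\mathcal X$ is a compact neighborhood of the origin inside its basin of attraction. Define $Q$ as follows.*

- *For the norm-bounded adversary, $Q=p$.*
- *For the Lipschitz adversary, $Q=p$.*
- *For $f(x)=Ax$ and constant $G$ of full column rank, with $(A,G)$ controllable,*
$$Q=1+\sum_{i=1}^m\frac{\kappa_i(\kappa_i+1)}2-\max\{\kappa_1-1,\kappa_2\}.$$
*Here $\kappa_1\ge\dots\ge\kappa_m$ are the controllability indices, and $\kappa_2=0$ if $m=1$.*

*For $\varepsilon\in(0,1]$, put $\alpha_n=\min\{1,(n\varepsilon^{p-1})^{-1/Q}\}$. With probability at least $1-\delta$, every feasible certificate satisfies*

$$\operatorname{err}(V)\le C\alpha_n+\frac{\log(1/\delta)}n .$$

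*If $\tau<\nu$ and $M$ is sufficiently large, then $\mathfrak M_n\asymp\alpha_n$, uniformly over $n$ and all sufficiently small $\varepsilon$.*

In all three cases, class-free learning with a vanishing budget is possible exactly when $n\varepsilon^{p-1}\to\infty$. Its speed depends on how the disturbance enters. The value of $Q$ is $p$ when every coordinate is disturbed, and $p(p-1)/2+2$ for a linear system with one disturbance channel.

For the Lipschitz adversary with $\nu=\tau=0$, the nominal violation is at most $\tilde h$. Robust training therefore also gives a class-free bound on the nominal error of Boffi et al. (2020).

Finally, exact feasibility is not needed.

**Corollary 2** (Uniform convergence). *In the setting of Theorem 4, let $\ell_n=1$ if $Q\ge3$ and $\ell_n=\log(2/\alpha_n)$ if $Q=2$. Then*

$$\mathbb E\sup_V|\operatorname{err}(V)-\widehat{\operatorname{err}}_n(V)|\lesssim\alpha_n\ell_n .$$

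*For any class with $|\tilde h|\le B_{\tilde h}$ on $\mathcal X$, the Rademacher complexity of the adversarial loss class, averaged over the sample, is $O(B_{\tilde h}\alpha_n\ell_n)$.*

## 4 The Damped Pendulum

Zhang et al. (2022) experiment with $\ddot\theta+2\dot\theta+9.81\sin\theta=0$ on $\mathcal X=[-2,2]^2$, with $\eta=0.4$. The linearization has eigenvalues with real part $-1$. The energy on $\mathcal X$ is below $16$, while the upright position has energy $19.62$, so $\mathcal X$ lies in the basin of the origin. For $\tau<\nu$, large $M$, and small $\varepsilon$, the rates are as follows.

| Adversary | $\mathfrak M_n$, up to constants |
|---|---|
| Norm-bounded or Lipschitz | $\min\{1,(n\varepsilon)^{-1/2}\}$ |
| Torque only, $G=(0,1)^\top$ | $\min\{1,(n\varepsilon)^{-1/3}\}$ |

The first row is Theorem 4. For the second, $g=(0,1)$ and $[f,g]=(-1,2)$ form a basis. Hence Assumption 2 holds with $s=2$, and

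$$\Lambda(x,r)\asymp\varepsilon r^2|\dot\theta|+\varepsilon r^3|\sin\theta|+\varepsilon^2r^3.\tag{2}$$

Appendix A.7 derives the rate from (2). The slower exponent comes from the turning points $\dot\theta=0$, where a torque pushes along the trajectory and the tube is thinnest. With no adversary, Theorem 3 shows that the worst feasible certificate does not improve with $n$ beyond the level $\mathcal D(\Omega)$.

## 5 Conclusion

An adversary in the dynamics regularizes the learning of stability certificates, and the volume of its short-time tubes measures how strongly. The resulting bounds complement the parametric ones, which remain better for small classes. They deteriorate with dimension, and Theorem 2 shows that this cannot be avoided.

Our constants are not explicit. Like the theory of Zhang et al. (2022), our results concern the exact loss over whole tubes, so they do not cover training against one greedy perturbation per sample. It remains open how finely a tube must be explored to retain these rates, and what the exact rate is for a general analytic system on a region that is not regular.

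## Appendix A: Proofs for Sections 3 and 4

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* By the Leibniz rule, the relations in Assumption 2 imply relations of the same kind for every longer word, on the same neighborhood.

In the analytic case we use Noetherianity, as in Stein and Street (2012). Let $\mathcal O_x$ be the ring of analytic germs at $x$. The ring $\mathcal O_x[\varepsilon]$ is Noetherian, so the module generated by all the $X_I$ is generated by those of length at most some $s_x$. The finitely many relations for length $s_x+1$ hold near $x$, with coefficients polynomial in $\varepsilon$. Cover $\mathcal X$ by finitely many such neighborhoods, take the largest $s_x$, and glue with a partition of unity.

Every bracket of length two is $\varepsilon$ times a field that is smooth uniformly in $\varepsilon$. This settles the case $G=I$. For the Lipschitz adversary that field also vanishes at the origin, so by Hadamard's lemma it is a smooth combination of the $x_je_i$. ∎

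*Lemma 2.* If $y\in R(\xi)$, concatenating disturbances gives $R(y)\subseteq R(\xi)$. Hence $\tilde h(y,V)\le\tilde h(\xi,V)$, which proves invariance. For a fixed disturbance and time, the endpoint of (1) is defined and continuous on an open set of initial conditions. So $\{\tilde h(\cdot,V)>t\}$ is open. ∎

### A.2 The Geometry of Short Tubes

Let $d(x,y)$ be the infimum of those $r$ for which an absolutely continuous path $\gamma:[0,1]\to\mathbb R^p$ joins $x$ to $y$ with

$$\dot\gamma=\sum_{|I|\le s}a_I(t)\,r^{|I|}X_I(\gamma),\qquad\sum_Ia_I(t)^2\le1 .$$

This is a metric that may take the value $\infty$. Its balls $B(x,r)=\{d(x,\cdot)<r\}$ are path connected. Throughout, $x$ lies in a fixed small neighborhood of $\mathcal X$ and $r\le r_0$, where $r_0$ is decreased finitely many times. Then $B(x,r)$ lies in a Euclidean ball of radius $Cr$. A trajectory of (1) of duration $t$ moves a $d$-distance at most $\sqrt2\,t$. The definition of $\Lambda$ gives

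$$\lambda^p\Lambda(x,r)\le\Lambda(x,\lambda r)\le\lambda^{ps}\Lambda(x,r)\qquad(\lambda\ge1).\tag{3}$$

By the Jacobi identity and Assumption 2, the bracket of any two of the fields $r^{|I|}X_I$, $|I|\le s$, is a combination of these same fields. The fields and the coefficients are bounded in $C^\infty$, uniformly in $r$ and $\varepsilon$. These are the hypotheses of the following result, whose constants do not depend on a lower bound for $\Lambda$.

**Fact A** (Street, 2011, Theorems 1.3 and 4.1). *If $\Lambda(x,r)>0$, there is a smooth embedding $\Phi$ of the Euclidean unit ball $\mathbb B$, with $\Phi(0)=x$, such that:*

1. *$B(x,cr)\subseteq\Phi(\mathbb B)\subseteq B(x,r)$;*
2. *$|\det D\Phi|\asymp\Lambda(x,r)$ on $\mathbb B$;*
3. *the pullbacks $\Phi^*(r^{|I|}X_I)$, $|I|\le s$, are bounded in every $C^k(\mathbb B)$, and their largest $p\times p$ minor is $\asymp1$ on $\mathbb B$.*

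Apply this at a constant multiple of $r$ and use (3). For any fixed $C'$, we obtain

$$|B(x,r)|\asymp\Lambda(x,r)\asymp\Lambda(y,r)\quad\text{whenever }\Lambda(x,r)>0\text{ and }d(x,y)\le C'r.\tag{4}$$

In particular, such balls are open. Comparing volumes also shows that an $r$-separated subset of $B(x,C'r)$ has $O(1)$ points.

**Fact B** (Krener, 1974). *Suppose a family of smooth vector fields on $\mathbb R^p$ generates a Lie algebra of full rank at $0$. Then there are members $W_1,\dots,W_p$ and times $t^*\in(0,\infty)^p$, as small as desired, such that $t\mapsto e^{t_pW_p}\cdots e^{t_1W_1}(0)$ has invertible derivative at $t^*$.*

For a disturbance $w$ defined on $[0,t_w]$, let $\Psi_{w,r}$ be the flow map of (1) under $w(\cdot/r)$ over $[0,rt_w]$.

**Lemma 4** (Crossing). *There is a finite set $\mathcal W$ of disturbances with $t_w\le1$, independent of $x$, $r$ and $\varepsilon$, with the following property. If $\Lambda(x,r)>0$, there are $w\in\mathcal W$, a neighborhood $O$ of $x$, and an open set $E\subseteq B(x,r)$ with $|E|\gtrsim\Lambda(x,r)$, such that*

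$$z\in R_r(y)\quad\text{and}\quad\Psi_{w,r}(y)\in R_r(z)\qquad\text{for all }y\in E,\ z\in O .$$

*Proof.* Let $\mathcal F$ be the set of tuples $Y=(Y_0,\dots,Y_m)$ of fields on $\mathbb B$ that obey the $C^k$ bounds of Fact A and whose brackets of length at most $s$ have a minor of size at least $c$ at $0$. By Arzelà–Ascoli, $\mathcal F$ is compact in $C^\infty_{\rm loc}$. It contains every tuple $Y_j=\Phi^*(rX_j)$. For such a tuple, the fields $Y_0$ and $Y_0+Y_j$ correspond to the disturbances $0$ and $e_j$.

Fix $Y\in\mathcal F$. Apply Fact B to $\{Y_0,Y_0+Y_1,\dots,Y_0+Y_m\}$ and to the negatives of these fields. This gives a forward composition of flows $F^+_Y(t,z)$ and a backward one $F^-_Y(t,z)$, both starting at $z$. Their $t$-derivatives are invertible at $(t^+,0)$ and $(t^-,0)$, respectively. Choose the times so small that their total is below $1/2$ and all paths stay in $\frac12\mathbb B$. Put $y^\pm=F^\pm_Y(t^\pm,0)$.

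Let $w$ be the piecewise constant disturbance that retraces the backward path from $y^-$ to $0$ and then follows the forward path to $y^+$. For a tuple $Y'$, let $\psi_{Y'}$ be the flow map of this disturbance. Then $\psi_Y(y^-)=y^+$.

By the inverse function theorem with parameters, there are Euclidean balls $D^\pm$ about $y^\pm$, a neighborhood $O_0$ of $0$, and a neighborhood of $Y$, with the following property. For $Y'$ in that neighborhood and $z\in O_0$, the image under $F^\pm_{Y'}(\cdot,z)$ of the positive times near $t^\pm$ contains $D^\pm$. Shrinking $D^-$ and the neighborhood of $Y$, we also have $\psi_{Y'}(D^-)\subseteq D^+$. So every $y\in D^-$ can be steered to $z$, and $z$ can be steered to $\psi_{Y'}(y)$, each within unit time.

Finitely many of these neighborhoods cover $\mathcal F$. This gives the finite set $\mathcal W$ and a uniform lower bound on $|D^-|$. Take $E=\Phi(D^-)$ and $O=\Phi(O_0)$. ∎

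By Liouville's formula, flows of (1) that stay near $\mathcal X$ for a bounded time distort volume by a bounded factor. Since $\Psi_{w,r}(E)\subseteq R_r(x)\subseteq B(x,2r)$, it follows that $|R_r(x)|\asymp\Lambda(x,r)$.

### A.3 Proof of Lemma 3

We prove a local version. Lemma 3 is the case $K=\mathcal X$, $T=r_0$.

**Lemma 5.** *Let $K\subseteq\mathcal X$ be a Borel set with $v_K(r):=\inf_K\Lambda(\cdot,r)>0$. For $0<T\le r_0$, put*

$$F=\frac1T\Big|\bigcup_{x\in K}B(x,5T)\Big|.$$

*For every $r\le T$, the closed invariant sets can be enclosed on $K$ by at most $\exp(CFr/v_K(r))$ pairs with gap at most $CFr$.*

*Proof.* Let $t_k=2^{-k}T$, and let $\mathcal N_k$ be a maximal $t_k$-separated subset of $K$. It is finite by (4), and the balls $B(z,t_k)$, $z\in\mathcal N_k$, cover $K$. Given a closed invariant set $S$, label $z\in\mathcal N_k$ as *in* if $B(z,2t_k)\subseteq S$, as *out* if this ball misses $S$, and as *mixed* otherwise.

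*Step 1: few points are mixed.* We claim that

$$\sum_{z\in\mathcal N_k\text{ mixed}}\Lambda(z,t_k)\lesssim Ft_k.\tag{5}$$

Write $t=t_k$. By (4) and the packing bound, it suffices to sum over a maximal $6t$-separated subset of the mixed points. For each $z$ in this subset, the connected set $B(z,2t)$ contains a point $x\in\partial S$. The balls $B(x,t)$ are disjoint.

Apply Lemma 4 at each such $x$, at scale $t$, obtaining $w_x$, $O_x$ and $E_x$. The set $O_x$ contains a point outside $S$, and every point of $E_x$ can reach it. By invariance, $E_x\cap S=\emptyset$. Also $x\in S$, so $\Psi_{w_x,t}(E_x)\subseteq S$.

Fix $w\in\mathcal W$, put $\Psi=\Psi_{w,t}$, and let $E$ be the union of the $E_x$ with $w_x=w$. Then $E$ misses $S$, while $\Psi^i(E)\subseteq S$ for $1\le i\le T/t$. Since $\Psi$ is injective, the sets $\Psi^i(E)$, $0\le i\le T/t$, are pairwise disjoint. Each has volume at least $c|E|$ and lies within $d$-distance $3t+\sqrt2\,T<5T$ of $K$. Hence $c|E|\,T/t\le FT$. Summing over $\mathcal W$ and using $|E_x|\gtrsim\Lambda(z,t)$ proves (5).

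*Step 2: few labelings occur.* Assign to each $z\in\mathcal N_{k+1}$ a parent $z'\in\mathcal N_k$ with $d(z,z')<t_k$. Each parent has $O(1)$ children. Since $B(z,2t_{k+1})\subseteq B(z',2t_k)$, a child inherits the label of its parent unless the parent is mixed.

By (5), level $k$ has at most $CFt_k/v_K(t_k)$ mixed points. Comparing volumes gives $\#\mathcal N_0\lesssim Ft_0/v_K(t_0)$. Choose $J$ with $r\le t_J<2r$. As $S$ varies, the logarithm of the number of labelings of $\mathcal N_J$ is at most

$$C\sum_{k=0}^J\frac{Ft_k}{v_K(t_k)}\lesssim\frac{Fr}{v_K(r)}.$$

The last step uses (3) and $p\ge2$, which show that each term is at least twice the preceding one.

*Step 3: a labeling determines a pair.* Let $S^-$ be the union of the sets $K\cap B(z,t_J)$ over points $z\in\mathcal N_J$ labeled in. Let $S^+$ be the same union over points labeled in or mixed. Then $S^-\subseteq S\cap K\subseteq S^+$, and the gap is at most $CFr$ by (4) and (5). ∎

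### A.4 Proof of Theorem 1

Suppose $N$ pairs with gap at most $u$ enclose the closed invariant sets on $\mathcal X$. A fixed set whose complement has probability greater than $a$ contains all the samples with probability at most $e^{-na}$. By a union bound, with probability at least $1-\delta$, every $S^+$ containing all the samples satisfies $\mathcal D(\mathcal X\setminus S^+)\le\log(N/\delta)/n$.

If $V$ is feasible, the set $S=\{\tilde h(\cdot,V)\le0\}$ contains the samples, and by Lemma 2 it is enclosed by one of the pairs. Therefore

$$\operatorname{err}(V)\le Mu+\frac{\log N+\log(1/\delta)}n.\tag{6}$$

Inserting Lemma 3 proves the theorem. ∎

Integrating over $\delta$ gives $\mathfrak M_n\le Mu+(1+\log N)/n$, since the learner may return any feasible member of its class. This yields the upper bounds on $\mathfrak M_n$ in Corollary 1 and Theorem 4.

### A.5 Proof of Theorem 2

By Assumption 3, along every trajectory of (1) starting in $\mathcal X$,

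$$\eta V_0(x_t)-\nu\le e^{-\eta t}\big(\eta V_0(x_0)-\nu\big).\tag{7}$$

We first show that $V_0$ can be made to fail on a chosen set by a local change.

**Lemma 6** (Local failure). *Let $W\subseteq\Omega$ be open and $K\subset W$ compact. There is $\phi\ge0$ in $C^1_c(W)$ such that every certificate $V$ equal to $V_0+\phi$ on $W$ has $\tilde h(\xi,V)>0$ for all $\xi\in K$. One can arrange that $\|\nabla\phi\|\le\|\nabla V_0\|+1$ and that $\sup\phi$ is arbitrarily small.*

*Proof.* Take $\chi\in C_c^\infty(W)$ with values in $[0,1]$, equal to $1$ on an open set $W'\supset K$. Put

$$\phi=\chi\cdot\frac{1+\sin(kV_0)}k .$$

Nominal trajectories from $K$ remain in $W'$ for a fixed positive time. By (7), $V_0$ drops by at least a fixed positive amount during that time. For large $k$, each such trajectory therefore meets a point of $W'$ where $\cos(kV_0)=-1$. There $\nabla V=0$, so $q_V=\eta V-\nu>0$. The two bounds on $\phi$ also hold for large $k$. ∎

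*Step 1: mutually unreachable balls.* Let $x_0$ and $\sigma$ define the cross-section $\Sigma$. On a neighborhood $O'$ of $x_0$, every trajectory has $\dot\sigma\ge c$. By (7), a trajectory joining two points close to $x_0$ has short duration. So there is a Euclidean ball $O\subset\Omega$ about $x_0$ such that every trajectory with both endpoints in $O$ stays in $O'$. Let $\Sigma_0\subset O$ be a small compact neighborhood of $x_0$ in $\Sigma$.

For $z\in\Sigma_0$, we have $B(z,r)\subset O$, and $|\sigma|\le Cr$ on $B(z,r)$. A trajectory from $B(z,r)$ to $B(z',r)$, with $z,z'\in\Sigma_0$, thus has duration $O(r)$. This forces $d(z,z')<C_1r$ for some constant $C_1\ge2$.

Take a maximal $C_1r$-separated set $\{z_i\}\subset\Sigma_0$, and put $B_i=B(z_i,r)$. These balls are disjoint, and no trajectory leads from one to another. Also fix a Euclidean ball $O_+\subset O$ on which $\sigma$ is bounded below by a positive constant. For small $r_0$, no $B_i$ is reachable from $O_+$.

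By transversality, the set $\{\varphi_t(z):z\in\Sigma_0,\ 0\le t\le r\}$ has volume at least $cr$. It is covered by the balls $B(z_i,(C_1+2)r)$, so (3) and (4) give $\sum_i|B_i|\gtrsim r$. Order the balls by decreasing volume, and pair $B_{2j-1}$ with $B_{2j}$ for $j=1,\dots,N$, discarding any leftover ball. Since $|B_1|\lesssim r^p$ and $p\ge2$,

$$\sum_{j=1}^N|B_{2j}|\ge\tfrac12\Big(\sum_i|B_i|-|B_1|\Big)\gtrsim r .$$

*Step 2: the hard instances.* Choose compact sets $K_i\subset B_i$ with $|K_i|\ge|B_i|/2$, and let $\phi_i$ be given by Lemma 6 for $K_i\subset B_i$. Put $\pi_j=c_1|B_{2j}|$. We have $|B_i|\lesssim\bar v(r)\le1/n$, and the $B_i$ are disjoint subsets of $O$. So a small constant $c_1$ ensures $\pi_j\le1/(2n)$ and $\sum_j\pi_j\le1$.

A vector $\omega\in\{0,1\}^N$ declares one ball in each pair active. Let $\mathcal D_\omega$ spread mass $\pi_j$ uniformly over the set $K_i$ in the active ball of pair $j$, and spread the remaining mass uniformly over $O_+$. Its density is at most $\max\{2c_1,1/|O_+|\}$, which we require to be at most $M$.

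Let $V_\omega$ be $V_0$ plus the functions $\phi_i$ of the inactive balls, and put $\mathcal V=\{V_\omega\}$. Tubes from $O_+$ and from the active balls avoid the inactive ones. Hence $\tilde h(\xi,V_\omega)=\tilde h(\xi,V_0)\le-\tau$ almost surely under $\mathcal D_\omega$. By Lemma 6, the error of $V_{\omega'}$ under $\mathcal D_\omega$ is at least $\sum_j\pi_j\mathbf 1\{\omega'_j\ne\omega_j\}$.

*Step 3: averaging.* Draw $\omega$ uniformly. Pair $j$ receives no sample with probability $(1-\pi_j)^n\ge1/2$. Conditionally on this event, $\omega_j$ is uniform and independent of the data, so any learner gets it wrong with probability $1/2$. The expected error is therefore at least $\frac14\sum_j\pi_j\gtrsim r$. ∎

### A.6 Proof of Theorem 3

Assumption 2 holds by Lemma 1. Suppose the brackets span somewhere. Then some determinant of brackets is a nonzero analytic function, so $\Lambda(\cdot,r)>0$ almost everywhere on $\mathcal X$.

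Given $a>0$, choose a compact set $K\subseteq\mathcal X\cap\{\Lambda>0\}$ with $\mathcal D(K)\ge1-a$. Apply Lemma 5 with $T=r_0$ and small $r$, and add $\mathcal X\setminus K$ to each $S^+$. By absolute continuity, this gives finitely many pairs with $\mathcal D(S^+\setminus S^-)\le2a$ that enclose all certified sets. Apply the strong law of large numbers to the sets $S^\pm$. Almost surely, the upper limit of the uniform deviation is at most $2a$. Letting $a\to0$ proves the first part.

Now suppose the brackets span nowhere. By Nagano (1966), a Lie algebra of analytic vector fields partitions the space into connected immersed integral manifolds. Here each has dimension less than $p$. Every tube lies in one of them and is therefore a null set.

By (7), points of $R(\xi_i)$ with $\eta V_0-\nu\ge a>0$ are reached within a bounded time. Each $R_t(\xi_i)$ is compact, because trajectories are bounded and the velocity sets are compact and convex (Filippov, 1962). So $W=\Omega\setminus\bigcup_iR(\xi_i)$ is open, and $\mathcal D(W)=\mathcal D(\Omega)$.

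For any compact $K\subset W$, Lemma 6 gives a certificate $V_0+\phi$ that fails on $K$. It agrees with $V_0$ near every training tube, so it is feasible. Let $\mathcal D(K)$ increase to $\mathcal D(W)$. ∎

### A.7 Proof of Theorem 4 and the Pendulum Rate

*Step 1: volumes.* The origin is the only zero of $f$ in $\mathcal X$, and $Df(0)$ is invertible. Hence $\|f(x)\|\asymp\|x\|$ on $\mathcal X$. For the norm-bounded and Lipschitz adversaries, respectively,

$$\Lambda(x,r)\asymp\varepsilon^{p-1}r^p(\|x\|+\varepsilon),\qquad\Lambda(x,r)\asymp\varepsilon^{p-1}r^p\|x\|^p .$$

In the linear case, the nonzero brackets are $Ax$, of length one, and $\pm\varepsilon A^{k-1}g_j$, of length $k$. Assumption 2 holds with $s=\kappa_1$. Give $A^{k-1}g_j$ weight $k$. Among these vectors choose a basis $b_1,\dots,b_p$, with weights $k_1\le\dots\le k_p$, such that those of weight at most $k$ span the range of $[G,\dots,A^{k-1}G]$.

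By the definition of the controllability indices, weight $k$ occurs $\#\{i:\kappa_i\ge k\}$ times. Hence

$$P:=\sum_ik_i=\sum_i\frac{\kappa_i(\kappa_i+1)}2,\qquad k_{p-1}=\max\{\kappa_1-1,\kappa_2\},\qquad Q=P-k_{p-1}+1 .$$

Every vector $\varepsilon r^kA^{k-1}g_j$ has bounded coordinates in the frame $(\varepsilon r^{k_i}b_i)_i$. Writing $Ax=\sum_iy_i(x)b_i$, the vector $rAx$ has coordinates $y_ir^{1-k_i}/\varepsilon$. Therefore

$$\Lambda(x,r)\asymp\varepsilon^pr^P+\varepsilon^{p-1}\sum_i|y_i(x)|\,r^{P-k_i+1}.\tag{8}$$

In particular, $\Lambda\gtrsim\varepsilon^{p-1}r^Q(|y_{p-1}|+|y_p|)$. Since $A$ is invertible, the subspace $\{y_{p-1}=y_p=0\}$ has codimension two.

*Step 2: upper bound.* Let $\rho_j=2^{-j}\max_{\mathcal X}\|x\|$ for $j\ge0$. With $Z$ as in the table below, put

$$K_j=\{x\in\mathcal X:\rho_j/2<\operatorname{dist}(x,Z)\le\rho_j\}.$$

By Step 1, $\Lambda\gtrsim\varepsilon^{p-1}\lambda_jr^Q$ on $K_j$, with $\lambda_j$ as listed. Let $F_j$ be the quantity in Lemma 5 for $K=K_j$ and $T=T_j$.

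| Case | $Z$ | $\lambda_j$ | $T_j$ | $F_j$ |
|---|---|---|---|---|
| Norm-bounded | $\{0\}$ | $\rho_j$ | $c\rho_j$ | $O(\rho_j^{p-1})$ |
| Lipschitz | $\{0\}$ | $\rho_j^p$ | $r_0$ | $O(\rho_j^p)$ |
| Linear | $\{y_{p-1}=y_p=0\}$ | $\rho_j$ | $c\rho_j$ | $O(\rho_j)$ |

The last column holds because the balls $B(x,5T_j)$, $x\in K_j$, lie in a fixed bounded set and within Euclidean distance $C\rho_j$ of $Z$. In the Lipschitz case this follows from Grönwall's inequality, as all the fields are $O(\|x\|)$. In every row, $\sum_jF_j\lambda_j^{-1/Q}\lesssim1$.

Given $u>0$, put $r_j=cu\lambda_j^{-1/Q}$. If $r_j\le T_j$, apply Lemma 5 on $K_j$ at scale $r_j$. Otherwise use the single pair $(\emptyset,K_j)$, whose gap is at most $F_jT_j\le F_jr_j$. Combine the pairs over $j$, and add the null set $Z\cap\mathcal X$ to each $S^+$.

For small $c$, the total gap is at most $C\sum_jF_jr_j\le u$. The number $N(u)$ of combined pairs satisfies

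$$\log N(u)\lesssim\sum_j\frac{F_jr_j^{1-Q}}{\varepsilon^{p-1}\lambda_j}\lesssim\varepsilon^{1-p}u^{1-Q}.\tag{9}$$

If $\alpha_n<1$, take $u=\alpha_n$ in (6). Otherwise the upper bound is trivial.

*Step 3: Assumption 3 holds.* On the basin of attraction, define

$$U(x)=\int_0^\infty e^{\eta t}\|\varphi_t(x)\|^2\,dt .$$

For some $\mu>\eta/2$, we have $\|\varphi_t(x)\|\le Ce^{-\mu t}\|x\|$ and $\|D\varphi_t(x)\|\le Ce^{-\mu t}$, uniformly on compact subsets of the basin. So $U$ is $C^1$, satisfies $\|\nabla U\|\le C\|x\|$ on such subsets, and obeys $\langle\nabla U,f\rangle+\eta U=-\|x\|^2$.

Take a small sublevel neighborhood of the origin for $U$. It is invariant for (1) when $\varepsilon$ is small. All nominal trajectories from $\mathcal X$ lie in its interior at a common time. By Grönwall's inequality, so do the perturbed ones for small $\varepsilon$. Thus all tubes from $\mathcal X$ lie in one compact subset of the basin.

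Given a nonzero $x_0\in\operatorname{int}\mathcal X$, choose $\beta$ with $\eta\beta U(x_0)>\nu$. Let $V_0=\beta U$, cut off outside a neighborhood of that compact set. On the tubes,

$$q_{V_0}\le\beta\big(-\|x\|^2+C\varepsilon\|x\|\big)-\nu\le C\beta\varepsilon^2-\nu\le-\tau$$

for $\varepsilon\le\varepsilon_0$. So Assumption 3 holds with $\mathcal E=(0,\varepsilon_0]$ and $x_0\in\Omega$.

*Step 4: lower bound.* It suffices to find a cross-section on which $0<\Lambda\lesssim\varepsilon^{p-1}r^Q$. Theorem 2 then applies with $r=c\alpha_n$. In the first two cases, and in the linear case with $\kappa_1=1$, any cross-section will do.

Suppose $\kappa_1\ge2$. Let $\ell$ be the row vector giving the $b_p$-coordinate, so that $y_p=\ell Ax$ and $\ell G=0$. If $\ell A^2$ were a multiple of $\ell A$, then $\ell$ would be a left eigenvector of $A$ annihilating $G$, contradicting controllability. So there is $x_0\in\operatorname{int}\mathcal X$ with $\ell Ax_0=0<\ell A^2x_0$. For small $\varepsilon_0$, the function $\sigma=y_p$ defines a cross-section through $x_0$. On it, (8) gives $0<\Lambda\lesssim\varepsilon^{p-1}r^Q$. ∎

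*The pendulum with a torque disturbance.* By (2), $\Lambda\gtrsim\varepsilon r^3\|x\|$ on $[-2,2]^2$. Step 2 applies with $Q=3$, $Z=\{0\}$, and the values of $\lambda_j$, $T_j$, $F_j$ in the last row of the table. Step 3 is unchanged. For Step 4, take $\sigma=\dot\theta$ and $x_0=(-1,0)$. Then $\langle\nabla\sigma,f\rangle=9.81\sin1>0$ at $x_0$, and $0<\Lambda\lesssim\varepsilon r^3$ on $\{\sigma=0\}$. ∎

### A.8 Proof of Corollary 2

We may assume $\alpha:=\alpha_n<1$. Put $u_k=2^{-k}$, and choose $J$ with $\alpha\le u_J<2\alpha$. By (9) and Assumption 1, every closed invariant set $S$ is enclosed on $\mathcal X$ by a pair $(S_k^-,S_k^+)$ with $\mathcal D(S_k^+\setminus S_k^-)\le u_k$. These pairs come from a family whose log-cardinality is at most $H_k=Cn\alpha^Qu_k^{1-Q}$, and $H_k\ge1$. Take $(S_0^-,S_0^+)=(\emptyset,\mathcal X)$. On $\mathcal X$,

$$\mathbf 1_S=\sum_{k=1}^J\big(\mathbf 1_{S_k^-}-\mathbf 1_{S_{k-1}^-}\big)+\mathbf 1_{S\setminus S_J^-}.$$

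The $k$th summand ranges over at most $e^{2H_k}$ functions, each bounded by $1$ and with second moment at most $3u_k$. By Bernstein's inequality and a union bound, its expected maximal deviation is at most

$$C\Big(\sqrt{u_kH_k/n}+H_k/n\Big)\lesssim\alpha\,(\alpha/u_k)^{(Q-2)/2}.$$

These terms sum to $O(\alpha\ell_n)$. The remainder is dominated by the indicator of $S_J^+\setminus S_J^-$, so it contributes $O(u_J+H_J/n)=O(\alpha)$. Lemma 2 now gives the first claim.

The same estimates hold with Rademacher signs. For the second claim, write

$$\tilde h=B_{\tilde h}-\int_{-B_{\tilde h}}^{B_{\tilde h}}\mathbf 1\{\tilde h\le t\}\,dt$$

and apply Lemma 2 to each sublevel set. The constant term contributes at most $B_{\tilde h}/\sqrt n\le B_{\tilde h}\alpha$. ∎
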